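# A Nearly Optimal Algorithm for Eigenvalue Minimization Over the Simplex, With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for minimizing the largest eigenvalue of a convex combination of $m$ symmetric $n\times n$ matrices of norm at most one. In exact arithmetic, with probability at least $9/10$, it reaches accuracy $\varepsilon$ after $O(\varepsilon^{-3/2}\ln^9(3mn/\varepsilon))$ matrix–vector queries. The best earlier bound known to us with only logarithmic dependence on $m$ and $n$ has the exponent $5/2$. We also show that every algorithm needs $\Omega(\varepsilon^{-3/2})$ queries for some $m$ and $n$ that are polynomial in $1/\varepsilon$.

## 1. Introduction

We consider the problem of minimizing

$$f(x)=\lambda_{\max}(A(x))=\max\{u^TA(x)u:|u|=1\},\qquad A(x)=\sum_{k=1}^m x_kA_k,\tag{1}$$

over the unit simplex $\Delta_m$. Here the $A_k$ are symmetric $n\times n$ matrices with $\|A_k\|\le1$. The dual problem is to maximize

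$$h(Y)=\min_k\langle A_k,Y\rangle\quad\text{over }\ \mathcal D=\{Y\succeq0:\operatorname{tr}Y=1\}.\tag{2}$$

Both have the same optimal value $f^*$. After shifting and scaling, every semidefinite feasibility problem with a fixed trace takes this form.

We measure work in *queries*. A query submits a vector $v$ and receives $A_1v,\dots,A_mv$. Our algorithm uses only a linear combination of these vectors, or their inner products with one further vector. Either can be found in one pass over the nonzero entries of the data.

Kiwiel [15] studied max-type functions whose inner maximization can only be done approximately, and sought to save work by controlling its accuracy. The function (1) is a basic example, and one for which the total work can be counted. The Lanczos method finds an $\varepsilon$-subgradient with $\tilde O(\varepsilon^{-1/2})$ queries [16], and mirror descent uses $\tilde O(\varepsilon^{-2})$ such subgradients. The total is $\tilde O(\varepsilon^{-5/2})$. We ask how much of this can be saved by the best possible management of errors.

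The methods of Nemirovski [19] and Nesterov [20] take only $\tilde O(\varepsilon^{-1})$ iterations, but each requires a full matrix exponential. Replacing the exponential by a random sketch [2], [3], [4], [6] has led back to $\tilde O(\varepsilon^{-5/2})$ at best; see the comparison in [6]. The spectral bundle method [12] reuses earlier eigenvectors, but we know of no better bound for it. The eigenvalue problem alone requires order $\varepsilon^{-1/2}$ queries [5], [23].

We show that the correct exponent is $3/2$ among bounds that depend only logarithmically on $m$ and $n$. The algorithm keeps aggregates of its past iterates on all dyadic time scales. It evaluates only differences between consecutive aggregates, and a difference that will be used for $s$ iterations is evaluated with relative error about $1/s$. The iterates are also attracted to every aggregate. This keeps the differences small enough for the errors to be harmless.

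Section 2 derives the method, and Section 3 bounds its work. Section 4 proves the lower bound. Section 5 treats two modifications; in particular, over a Euclidean ball the exponent $5/2$ cannot be improved. Section 6 concludes.

We use the following notation. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\langle A,Y\rangle=\operatorname{tr}A^TY$. We assume $0<\varepsilon\le1$ and put $\ell=\ln(3mn/\varepsilon)$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides powers of $\ell$. A Gaussian vector or matrix has independent standard normal entries. Arithmetic is exact.

## 2. The Method

We first remove the trace constraint, so that matrix exponentials need not be normalized. Let $M=2m$. For the $M$ indices $i=(k,\sigma)$, where $\sigma=\pm1$, put

$$B_i=\tfrac12(A_k-\sigma I),\qquad b_i=\tfrac12\sigma.$$

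Then $\|B_i\|\le1$. Write $B(p)=\sum_ip_iB_i$ and $\mathcal B(Y)=(\langle B_i,Y\rangle)_i$. For $p\in\Delta_M$ and $Y\succeq0$, define

$$x(p)_k=p_{(k,1)}+p_{(k,-1)},\qquad L(p,Y)=\langle B(p),Y\rangle+\langle b,p\rangle.$$

For $Y\ne0$ we have

$$\begin{aligned}\max_{U\in\mathcal D}2L(p,U)&=f(x(p)),\\ \min_{a\in\Delta_M}2L(a,Y)&=h(Y)-|\operatorname{tr}Y-1|\le h(Y/\operatorname{tr}Y).\end{aligned}\tag{3}$$

Let $x^*$ and $Y^*$ solve (1) and (2), and put $p^*_{(k,\sigma)}=x_k^*(1+\sigma f^*)/2$. Since $2B(p^*)=A(x^*)-f^*I\preceq0$,

$$L(p^*,Y)\le f^*/2\le L(p,Y^*)\quad\text{for all }p\in\Delta_M,\ Y\succeq0.\tag{4}$$

For $z=(p,Y)$ let $F(z)=(b+\mathcal B(Y),-B(p))$. Then for $u=(a,U)$,

$$\langle F(z),z-u\rangle=L(p,U)-L(a,Y).\tag{5}$$

The algorithm stores a point $z$ through its *coordinates* $[z]=(\phi,\theta)\in R^M\times R^M$, which represent

$$p(z)_i=\frac{e^{\phi_i}}{\sum_le^{\phi_l}},\qquad Y(z)=\frac1n\exp B(\theta).$$

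The expensive part of $F$ is $\mathcal B(Y)$. We estimate it by the deflation technique of Meyer, Musco, Musco and Woodruff [17].

Given a symmetric matrix $H$ and an integer $s\ge1$, draw an $n\times(2s+1)$ Gaussian matrix $\Omega$ and independent Gaussian vectors $\xi_1,\dots,\xi_s$. Let $\Pi$ be the orthogonal projector onto the range of $H\Omega$, and set

$$\operatorname{Est}(H,s)=\mathcal B\Big(\Pi H+\frac1s\sum_{l=1}^s(I-\Pi)H\xi_l\xi_l^T\Big).$$

The argument of $\mathcal B$ is a sum of at most $4s$ matrices of rank one. Thus the estimate costs at most $7s$ products with $H$ and $4s$ further queries. With $q=2+2\ln(Mn)$, it satisfies

$$\begin{aligned}E\operatorname{Est}(H,s)&=\mathcal B(H),\\ E\|\operatorname{Est}(H,s)-\mathcal B(H)\|_\infty^2&\le11q^2\|H\|_1^2/s^2.\end{aligned}\tag{6}$$

The first relation is clear. For the second, put $C=(I-\Pi)H$. If $s\ge n$, then $C=0$ almost surely. Otherwise we follow [11]. In an eigenbasis write $H=\operatorname{diag}(H_1,H_2)$, where $H_1$ contains the $s$ eigenvalues of largest modulus. Split the rows of $\Omega$ accordingly into $\Omega_1$ and $\Omega_2$. The matrix $H\Omega\Omega_1^+$ has blocks $H_1$ and $H_2\Omega_2\Omega_1^+$, and is annihilated by $I-\Pi$. Since $E\|\Omega_1^+\|_F^2=E\operatorname{tr}(\Omega_1\Omega_1^T)^{-1}=1$, we get

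$$E\|C\|_F^2\le E\|H_2\Omega_2\Omega_1^+\|_F^2+\|H_2\|_F^2=2\|H_2\|_F^2\le2\|H\|_1^2/s.$$

Given $\Omega$, the $i$th component of the error is $s^{-1}\sum_l(\xi_l^TB_iC\xi_l-\operatorname{tr}B_iC)$. Its variance is at most $2\|C\|_F^2/s$. The $L^q$ norm of a quadratic Gaussian polynomial is at most $q-1$ times its $L^2$ norm [14, Theorem 5.10]. Hence the conditional mean square of the largest component is at most $2M^{2/q}q^2\|C\|_F^2/s$. As $M^{2/q}\le e$, this proves (6).

We next fix the parameters. Put

$$T=2^J,\qquad\Lambda=(J+2)q,\qquad R=21\Lambda,\qquad\eta=\frac1{100\,qR^{3/2}},\tag{7}$$

where $J$ is the least positive integer for which $\eta T\ge20\Lambda/\varepsilon$. Then $J=O(\ell)$, $\eta T=O(\ell^2/\varepsilon)$ and $T=O(\ell^6/\varepsilon)$. The time scales and their weights are

$$\begin{gathered}s_{-1}=1,\qquad s_j=2^j\quad(0\le j\le J),\\ \lambda_j=2^{-j-1}\quad(0\le j<J),\qquad\lambda_J=2^{-J}.\end{gathered}$$

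The weights sum to one.

On $[0,\beta]$, the function $e^{-t}$ is within $\delta$ of a polynomial of degree $O\big((\max\{\beta,\ln(1/\delta)\}\ln(1/\delta))^{1/2}\big)$ [22, Theorem 4.1]. So there is a polynomial $\psi$ of degree $O(\ell^{3/2}\varepsilon^{-1/2})$ such that

$$|\psi(t)-e^t|\le\frac1{nT}\quad\text{for }-\ln n-\eta T\le t\le\ln(2R).\tag{8}$$

We use $\tilde Y(z)=\psi(B(\theta)-(\ln n)I)$ in place of $Y(z)$. Multiplying a vector by it costs $\deg\psi$ queries.

**ALGORITHM 2.1.**

*Step 0 (Initialization).* Set $[z^k]=0$ for all $k\le0$, and set $t=0$.

*Step 1 (Aggregation).* For each $j\in\{0,\dots,J\}$ such that $s_j$ divides $t$, set

$$[w_j^t]=\frac1{s_j}\sum_{k=t-s_j+1}^t[z^k].$$

For the other $j$, set $w_j^t=w_j^{t-1}$. Put $c^t=\sum_{j=0}^J\lambda_j[w_j^t]$.

*Step 2 (Inexact evaluation).* Let $H_j^t=\tilde Y(w_j^t)-\tilde Y(w_{j+1}^t)$ for $0\le j<J$, and let $H_J^t=\tilde Y(w_J^t)$. If $s_j$ divides $t$, compute $d_j^t=\operatorname{Est}(H_j^t,s_j)$; otherwise keep $d_j^t=d_j^{t-1}$. Put $g^t=b+\sum_{j=0}^Jd_j^t$.

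*Step 3 (Trial point).* Set $[y^t]=c^t+\eta(-g^t,\ p(z^t))$. Compute $d_{-1}^t=\operatorname{Est}(H_{-1}^t,1)$, where $H_{-1}^t=\tilde Y(y^t)-\tilde Y(z^t)$.

*Step 4 (Correction).* Set $[z^{t+1}]=c^t+\eta(-g^t-d_{-1}^t,\ p(y^t))$.

*Step 5 (Termination).* Increase $t$ by one. If $t<T$, go to Step 1. Otherwise let $(\bar p,\bar Y)$ be the mean of the pairs $(p(y^k),Y(y^k))$, $0\le k<T$, and return $\bar x=x(\bar p)$. The matrix $\bar Y$ is represented by the coordinates of the $y^k$ and is never formed.

Each estimate uses fresh random variables. We call an interval $\{\tau,\dots,\tau+s_j-1\}$, where $s_j$ divides $\tau$, a *block of level $j$*. Note that $w_0^t=z^t$, and write $w_{-1}^t=y^t$. For $-1\le j\le J$, the point $w_j^t$, the matrix $H_j^t$ and the error

$$e_j^t=d_j^t-\mathcal B(H_j^t)$$

are constant on each block of level $j$. So is $w_{j+1}^t$ if $j<J$. The matrices $H_j^t$ telescope, which gives

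$$g^t+d_{-1}^t=b+\mathcal B(\tilde Y(y^t))+\sum_{j=-1}^Je_j^t.\tag{9}$$

Several ingredients come from earlier work. With exact evaluations and $c^t=[z^t]$, Steps 3 and 4 are Nemirovski's prox-method [19]. Attraction to one reference point is used for variance reduction in [1] and [7], and nested reference points appear in [25]. Estimating differences of slowly varying matrices is the basis of dynamic trace estimation [10], where a dyadic scheme is also known [24]. In that setting slow variation is a hypothesis. Here the weights $\lambda_j$ force the iterates to have small quadratic variation on all time scales at once.

## 3. Convergence

Our main result is the following.

**THEOREM 3.1.** *Suppose that $A_1,\dots,A_m$ are symmetric with $\|A_k\|\le1$, and that $0<\varepsilon\le1$. Then:*

*(i) Algorithm 2.1 makes $O(\ell^9\varepsilon^{-3/2})$ queries.*

*(ii) With probability at least $9/10$,*

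$$f(\bar x)-h(\bar Y/\operatorname{tr}\bar Y)\le\varepsilon.$$

*In that event $\bar x$ and $\bar Y/\operatorname{tr}\bar Y$ are $\varepsilon$-optimal for (1) and (2).*

*Proof.* (i) Level $j$ uses $T/s_j$ estimates, each costing $O(s_j\deg\psi)$ queries. There are $J+2$ levels, so the total is $O(JT\deg\psi)=O(\ell^{17/2}\varepsilon^{-3/2})$.

(ii) We divide the argument into five parts.

*(a) Localization.* For $u=(a,U)$ and $z=(p,Y)$, let

$$D(u,z)=\sum_ia_i\ln\frac{a_i}{p_i}+\operatorname{tr}(U\ln U-U\ln Y-U+Y).$$

We measure pairs by $\|z\|^2=\|p\|_1^2+\|Y\|_1^2$, and denote the dual norm by $\|\cdot\|_*$.

Let $\alpha=\operatorname{tr}U$ and $\beta=\operatorname{tr}Y$. By Pinsker's inequality for matrices of trace one, the matrix part of $D$ is at least

$$\frac\alpha2\Big\|\frac U\alpha-\frac Y\beta\Big\|_1^2+\Big(\alpha\ln\frac\alpha\beta-\alpha+\beta\Big).\tag{10}$$

The term in parentheses is at least $(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$. Also $\|U-Y\|_1\le\alpha\|U/\alpha-Y/\beta\|_1+|\alpha-\beta|$. Together with Pinsker's inequality on the simplex, this gives

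$$D(u,z)\ge\|u-z\|^2/(8R)\quad\text{if }\alpha,\beta\le2R.\tag{11}$$

Let $\nu$ be the first $k\le T$ with $\operatorname{tr}Y(z^k)>R$, and let $\nu=T$ if there is none. The event $\{t<\nu\}$ is determined before iteration $t$ starts.

Suppose that $t<\nu$. Since $\theta\mapsto\operatorname{tr}\exp B(\theta)$ is convex, the matrices represented by $[w_0^t],\dots,[w_J^t]$ and $c^t$ have trace at most $R$. Steps 3 and 4 change $B(\theta)$ by at most $\eta$ in norm. Hence $Y(y^t)$ and $Y(z^{t+1})$ have trace at most $e^\eta R\le2R$. By induction, all coordinates satisfy $\|\theta\|_1\le\eta T$. Therefore (11) applies to all points of iteration $t$, and by (8) these points satisfy

$$\|\tilde Y-Y\|_1\le1/T.\tag{12}$$

Call a pair $(j,\tau)$ *active* if $-1\le j\le J$, $0\le\tau<\nu$, and $s_j$ divides $\tau$. The proof compares the two quantities

$$Q=\sum_{t<\nu}\sum_{j=0}^J\lambda_j\|y^t-w_j^t\|^2,\qquad V=\sum_{(j,\tau)\ \mathrm{active}}s_j^2\|e_j^\tau\|_\infty^2.$$

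*(b) The basic inequality.* Put

$$P^t=(g^t,-B(p(z^t))),\qquad G^t=(g^t+d_{-1}^t,-B(p(y^t))).$$

We use the identity $D(u,w)-D(z,w)-D(u,z)=\langle\ln z-\ln w,u-z\rangle$. Average it over the $w_j^t$ with weights $\lambda_j$. The normalizing constants of the vectors $p$ drop out, and Steps 4 and 3 give

$$\begin{aligned}\eta\langle G^t,z^{t+1}-u\rangle&=\sum_j\lambda_j[D(u,w_j^t)-D(z^{t+1},w_j^t)]-D(u,z^{t+1}),\\ \eta\langle P^t,y^t-z^{t+1}\rangle&=\sum_j\lambda_j[D(z^{t+1},w_j^t)-D(y^t,w_j^t)]-D(z^{t+1},y^t).\end{aligned}$$

For $t<\nu$, (11) implies

$$\eta\langle G^t-P^t,y^t-z^{t+1}\rangle-D(z^{t+1},y^t)\le2R\eta^2\|G^t-P^t\|_*^2.$$

Adding these three relations and using (11) again, we obtain

$$\begin{aligned}\eta\langle G^t,y^t-u\rangle\le{}&\sum_j\lambda_jD(u,w_j^t)-D(u,z^{t+1})\\&-\frac1{8R}\sum_j\lambda_j\|y^t-w_j^t\|^2+2R\eta^2\|G^t-P^t\|_*^2.\end{aligned}\tag{13}$$

From now on let $u=(a,U)\in\Delta_M\times\mathcal D$, so that $D(u,z^0)\le\ln(Mn)$. The function $D(u,z)$ is nonnegative and convex in the coordinates $[z]$. Hence the sum of $D(u,w_j^t)$ over all or part of the block starting at $\tau$ is at most $\sum_{k=\tau-s_j+1}^\tau D(u,z^k)$. It follows that

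$$\sum_{t<\nu}D(u,w_j^t)\le s_jD(u,z^0)+\sum_{k=1}^{\nu-1}D(u,z^k).$$

Moreover, $\sum_j\lambda_js_jD(u,z^0)\le(J/2+1)\ln(Mn)\le\Lambda/4$.

By (12) we have $\|G^t-P^t\|_*\le\|y^t-z^t\|+\|e_{-1}^t\|_\infty+2/T$. Since $\lambda_0=1/2$, the squares of these norms sum to at most $6Q+3V+12$. Summing (13) now yields

$$\eta\sum_{t<\nu}\langle G^t,y^t-u\rangle+D(u,z^\nu)\le\frac\Lambda4-\frac Q{8R}+2R\eta^2(6Q+3V+12).\tag{14}$$

*(c) The effect of the errors.* By (9) and (12),

$$\Big|\sum_{t<\nu}\langle G^t-F(y^t),y^t-u\rangle\Big|\le2+\Big|\sum_{t<\nu}\sum_{j=-1}^J\langle e_j^t,p(y^t)-a\rangle\Big|.$$

An error influences the trial points of its own block, so these terms need not have mean zero. We therefore split $p(y^t)-a$ into $p(y^t)-p(w_j^t)$ and $p(w_j^t)-a$.

The first part vanishes for $j=-1$. For $j\ge0$ we have $1/\lambda_j\le2s_j$, and each block has $s_j$ elements. By the Cauchy–Schwarz inequality, the first parts contribute at most $\sqrt{2QV}$.

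For the second parts, let $\mathbf 1$ be the vector of ones and put

$$\zeta=\sum_{(j,\tau)\ \mathrm{active}}s_j\big(\langle e_j^\tau,p(w_j^\tau)\rangle\mathbf 1-e_j^\tau\big).$$

If no block were cut short by $\nu$, their contribution would be $\langle\zeta,a\rangle$. At each level at most one block is cut short, which changes the sum by at most $2s_j\|e_j^\tau\|_\infty$. So the second parts contribute at most

$$N_0=\|\zeta\|_\infty+2\sqrt{(J+2)V}.$$

Finally, $\eta\sqrt{2QV}\le Q/(32R)+16R\eta^2V$. Combining these bounds with (14), we get, for all $u\in\Delta_M\times\mathcal D$ simultaneously,

$$\eta\sum_{t<\nu}\langle F(y^t),y^t-u\rangle+D(u,z^\nu)\le\Xi,\tag{15}$$

where

$$\Xi=\frac\Lambda4+24R\eta^2+2\eta+\Big(12R\eta^2-\frac3{32R}\Big)Q+22R\eta^2V+\eta N_0.$$

*(d) The size of the errors.* Order the estimates as they are computed. Before the estimate $(j,\tau)$ is drawn, we know $H_j^\tau$, $w_j^\tau$, and whether the pair is active. Hence (6) gives

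$$EV\le11q^2\,E\sum_{(j,\tau)\ \mathrm{active}}\|H_j^\tau\|_1^2.$$

We first bound this sum with $Y$ in place of $\tilde Y$. Level $-1$ contributes at most $2Q$. A block $\mathcal I$ of level $0\le j<J$ that starts at $\tau$ and is not cut short contributes at most

$$\begin{aligned}\|w_j^\tau-w_{j+1}^\tau\|^2&\le\frac2{s_j}\sum_{t\in\mathcal I}\big(\|y^t-w_j^t\|^2+\|y^t-w_{j+1}^t\|^2\big)\\&\le\sum_{t\in\mathcal I}\big(4\lambda_j\|y^t-w_j^t\|^2+8\lambda_{j+1}\|y^t-w_{j+1}^t\|^2\big).\end{aligned}$$

All such blocks together contribute at most $12Q$. At most $J+1$ blocks remain, including that of level $J$, and each contributes at most $4R^2$.

There are at most $3T$ estimates. By (12), returning to $\tilde Y$ changes each norm by at most $2/T$. The sum is therefore at most $28Q+8(J+1)R^2+24/T$, and

$$EV\le11q^2(28\,EQ+8\Lambda R^2).\tag{16}$$

Both expectations are finite, because $Q$ is bounded.

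The summands of $\zeta$ are martingale differences of maximum norm at most $2s_j\|e_j^\tau\|_\infty$. We use the standard inequality, valid for $q\ge2$,

$$\|v+v'\|_q^2\le\|v\|_q^2+\langle\nabla\|v\|_q^2,v'\rangle+(q-1)\|v'\|_q^2.$$

Applied to successive partial sums, it gives $E\|\zeta\|_\infty^2\le4(q-1)M^{2/q}EV\le12q\,EV$. Consequently

$$\eta\,EN_0\le6\eta\sqrt{\Lambda\,EV}\le\Lambda/4+36\eta^2EV.$$

We have $R\ge126$, and (7) gives $q^2\eta^2R^3=10^{-4}$. By (16),

$$(22R+36)\eta^2EV\le23R\eta^2EV\le\frac{0.71}{R^2}EQ+0.21\Lambda.$$

Thus

$$E\Xi\le0.71\Lambda+24R\eta^2+2\eta+\Big(12R\eta^2+\frac{0.71}{R^2}-\frac3{32R}\Big)EQ\le\Lambda,$$

since the coefficient of $EQ$ is negative.

*(e) Completion of the proof.* Take $u=z^*=(p^*,Y^*)$ in (15). By (4) and (5), every term of the sum is nonnegative. Hence $\Xi\ge D(z^*,z^\nu)\ge0$. By Markov's inequality, $\Xi\le10\Lambda$ with probability at least $9/10$.

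Suppose that this occurs, and let $\beta=\operatorname{tr}Y(z^\nu)$. By (10),

$$\beta/2-1\le\beta-1-\ln\beta\le10\Lambda.$$

Thus $\beta\le R$, which forces $\nu=T$. Now (5), (15) and the choice of $J$ give

$$L(\bar p,U)-L(a,\bar Y)\le\frac{10\Lambda}{\eta T}\le\frac\varepsilon2\quad\text{for all }(a,U)\in\Delta_M\times\mathcal D.$$

The assertion follows from (3). ∎

We can also count arithmetic operations, taking Gaussian samples and scalar elementary functions at unit cost.

**COROLLARY 3.2.** *Let $Z$ be $m+n$ plus the number of nonzero entries of $A_1,\dots,A_m$. Then Algorithm 2.1 can be carried out in $\tilde O(Z\varepsilon^{-3/2}+n\varepsilon^{-2})$ operations.*

*Proof.* Each query, in the form used, costs $O(Z)$. The coordinate updates cost $O(MJT)$ in total. The projections in $\operatorname{Est}(H,s)$ cost $O(ns^2)$, which sums to $O(nT^2)$. The polynomial $\psi$ may be taken to be a Chebyshev interpolant of the same order of degree, since interpolation loses only a logarithmic factor in accuracy. Computing it costs $O((\deg\psi)^2)$. ∎

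## 4. Optimality

We now show that the exponent in Theorem 3.1 cannot be lowered, even by an algorithm that uses the whole answer to each query.

**THEOREM 4.1.** *There are absolute constants $c,\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, some $m=O(\varepsilon^{-2})$ and $n=O(\varepsilon^{-3/2})$ have the following property. Suppose that a randomized algorithm makes at most $N$ queries. Suppose also that, on every instance of (1) of these dimensions, it returns $x\in\Delta_m$ with $f(x)\le f^*+\varepsilon$ with probability at least $2/3$. Then $N\ge c\varepsilon^{-3/2}$.*

The proof shows that a good $x$ reveals a Schur complement of a random matrix. We use the Wishart technique of Braverman, Hazan, Simchowitz and Woodworth [5].

Let $\mathcal W_d(k)$ be the law of $G^TG$, where $G$ is a $k\times d$ Gaussian matrix and $k\ge d$. We need three known facts about $W\sim\mathcal W_d(k)$.

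* **(W1)** The Schur complement of the leading $t\times t$ block has law $\mathcal W_{d-t}(k-t)$ and is independent of the first $t$ columns [18, Theorem 3.2.10].
* **(W2)** If $\kappa=k-d>3$, then $EW^{-1}=I/(\kappa-1)$. The diagonal entries of $W^{-1}$ have variance $2/((\kappa-1)^2(\kappa-3))$, and the others have variance $1/(\kappa(\kappa-1)(\kappa-3))$ [21].
* **(W3)** With probability at least $1-2e^{-t^2/2}$, the singular values of $G$ lie within $\sqrt d+t$ of $\sqrt k$ [9, Theorem II.13]. If $\kappa\ge4$ and $t\ge1$, then $\|G^+\|\le et\sqrt k/(\kappa+1)$ except with probability at most $t^{-\kappa-1}$ [11, Proposition 10.4].

Let $r$ be large, let $2r\le d\le r^{3/2}$, and let $W\sim\mathcal W_d(d+3r)$. Let $K$ consist of the first $r$ columns of the $d\times d$ identity, and put

$$S=(K^TW^{-1}K)^{-1}.$$

By (W1), $S\sim\mathcal W_r(4r)$. By (W3), $\Pr(\|S^{-1}\|\ge4t^2/r)\le t^{-3r}$ for $t\ge1$. Hence, for large $r$,

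$$E\|S^{-1}\|^4\le(5/r)^4.\tag{17}$$

**LEMMA 4.2.** *If a matrix $C$ is computed from at most $d/180$ adaptively chosen products $Wv$, then*

$$E\|C-S^{-1}\|_F^2\ge\frac1{108r}.$$

*Proof.* We may fix the internal randomness of the computation. We may also assume that it uses exactly $\lfloor d/180\rfloor$ vectors, and that they are orthonormal.

After $t$ products, let the columns of $U$ be the vectors used, and let $U_\perp$ complete them to an orthogonal matrix. Put

$$\Phi=U_\perp-U(U^TWU)^{-1}U^TWU_\perp,\qquad W_t=\Phi^TW\Phi.$$

Then $\Phi$ is determined by the history $\mathcal F_t$, and $W_t$ is the Schur complement of $U^TWU$. Given $\mathcal F_t$, learning $WU_\perp v$ is equivalent to learning $W_tv$. By induction, (W1) and orthogonal invariance show that the conditional law of $W_t$ is $\mathcal W_{d-t}(d+3r-t)$.

Block inversion gives

$$S^{-1}=C_t+K^T\Phi W_t^{-1}\Phi^TK,\qquad C_t=K^TU(U^TWU)^{-1}U^TK\succeq0,\tag{18}$$

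with $C_0=0$. Put $\Gamma_t=K^T\Phi\Phi^TK$. By (W2),

$$E(S^{-1}\mid\mathcal F_t)=C_t+\Gamma_t/(3r-1).\tag{19}$$

In particular, $E\|\Gamma_t\|\le3r\,E\|S^{-1}\|\le15$.

If the next vector is $U_\perp v$ with $|v|=1$, then

$$\operatorname{tr}C_{t+1}-\operatorname{tr}C_t=\frac{|K^T\Phi v|^2}{v^TW_tv}.$$

The denominator is conditionally chi-square with $d+3r-t$ degrees of freedom. So the conditional mean of the increment is at most $\|\Gamma_t\|/(d+3r-t-2)\le2\|\Gamma_t\|/d$. For $t\le d/180$ we conclude that $E\operatorname{tr}C_t\le30t/d\le1/6$. Since $E\operatorname{tr}S^{-1}=r/(3r-1)$, (19) gives $E\operatorname{tr}\Gamma_t\ge r/2$.

Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $\Gamma_t$ at the final time. Use the singular value decomposition of $\Phi^TK$ in (18). By orthogonal invariance and (W2), the conditional variances of the entries of $S^{-1}$ sum to

$$\sum_{i,j\le r}\mu_i\mu_j\operatorname{Var}\big((W_t^{-1})_{ij}\big)\ge\frac{(\operatorname{tr}\Gamma_t)^2}{27r^3}.$$

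This sum bounds the conditional mean square error of $C$ from below. Jensen's inequality completes the proof. ∎

*Proof of Theorem 4.1.* Let $\alpha>0$ be a small absolute constant, to be fixed at the end. Let $r$ be the largest power of $4$ with $\varepsilon\le\alpha/(130r)$. Put

$$d=r^{3/2},\qquad\rho=r/d,\qquad\gamma=\rho^2=1/r.$$

Note that $\sqrt{d+3r}-\sqrt d\ge r/\sqrt d\to\infty$, and that $\operatorname{tr}S$ is chi-square with $4r^2$ degrees of freedom. By (W3), with probability tending to one as $r\to\infty$,

$$\frac{r^2}{4d}I\preceq W\preceq16dI,\qquad\frac r4I\preceq S\preceq16rI,\qquad\Big|\frac{\operatorname{tr}S}{16r^2}-\frac14\Big|\le\alpha.\tag{20}$$

Let $\Theta=\operatorname{diag}(\sqrt\rho\,I_r,I_{d-r})$ and $A_0=-\Theta W\Theta/(16d)$. For a symmetric $r\times r$ matrix $X$, define the matrix of order $n=d+1$

$$\mathcal A(X)=\tfrac12\operatorname{diag}\Big(A_0+\gamma KXK^T,\ \ \gamma\big(\tfrac14-\alpha-\tfrac1r\operatorname{tr}X\big)\Big).$$

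We claim that, under (20), the matrix $X^*=S/(16r)$ satisfies $\|X^*\|\le1$ and $\lambda_{\max}(\mathcal A(X^*))\le0$, and that

$$\lambda_{\max}(\mathcal A(X))\le\frac{\alpha\gamma}{130}\quad\text{implies}\quad\|16rX-S\|_1\le80\alpha r^2.\tag{21}$$

The assertions about $X^*$ follow from (20) and $W\succeq KSK^T$.

To prove (21), take a unit vector $a\in R^r$ and put $v=W^{-1}KSa$. Then $K^Tv=a$ and $v^TWv=a^TSa\le16r$, so $|v|^2\le64/\rho$. The vector $v'=\sqrt\rho\,\Theta^{-1}v$ satisfies $K^Tv'=a$, $|v'|^2\le65$, and

$$v'^T(A_0+\gamma KXK^T)v'=\gamma\,a^T(X-X^*)a.$$

The hypothesis of (21) therefore gives $X\preceq X^*+\alpha I$. The last diagonal entry of $\mathcal A(X)$ gives $\operatorname{tr}X\ge(1/4-2\alpha)r\ge\operatorname{tr}X^*-3\alpha r$. So $X^*+\alpha I-X$ is positive semidefinite with trace at most $4\alpha r$. Hence $\|X-X^*\|_1\le5\alpha r$, which is (21).

We now parametrize $X$ by a simplex. Consider the $r^2$ tensor products of order $r$ of the matrices

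$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Each is an orthogonal matrix that is symmetric or skew, and distinct ones have inner product zero. The symmetric ones thus form an orthogonal basis $\mathcal P$ of the symmetric matrices.

Take as data the $m=r(r+1)$ matrices $\mathcal A(\pm rP)$, $P\in\mathcal P$. Under (20) they have norm at most one. Since $\mathcal A$ is affine, $A(x)=\mathcal A(X(x))$, where $X(x)$ is the corresponding convex combination of the matrices $\pm rP$.

Write $X^*=\sum_Pc_PP$. Then $\sum c_P^2=\|X^*\|_F^2/r\le1$, so $\sum|c_P|\le r$. Thus $X^*$ is such a convex combination, and $f^*\le0$. By (21), every $\varepsilon$-optimal $x$ satisfies $\|16rX(x)-S\|_1\le80\alpha r^2$.

A query to these data can be answered with one product by $W$. Run the given algorithm independently $k=\lceil18\ln(1/\alpha)\rceil$ times, allowing $N$ queries per run. By Hoeffding's inequality, for large $r$, with probability at least $1-2\alpha$ both (20) holds and more than half of the runs succeed.

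Choose a matrix $\hat S$ with $(r/4)I\preceq\hat S\preceq16rI$ that is within $80\alpha r^2$ in trace norm of $16rX(x)$ for more than half of the outputs $x$. If there is none, put $\hat S=rI$. In the favorable event $S$ is such a matrix. Since two majorities intersect, $\|\hat S-S\|_1\le160\alpha r^2$. Then $\|\hat S^{-1}-S^{-1}\|_1\le2560\alpha$ and $\|\hat S^{-1}-S^{-1}\|\le4/r$, so

$$\|\hat S^{-1}-S^{-1}\|_F^2=O(\alpha/r).$$

In the complementary event this square is at most $r\max\{4/r,\|S^{-1}\|\}^2$. By (17) and the Cauchy–Schwarz inequality,

$$E\|\hat S^{-1}-S^{-1}\|_F^2=O(\sqrt\alpha/r).$$

Fix $\alpha$ so that the right side is less than $1/(108r)$. Lemma 4.2 then gives $kN>d/180$. Since $d$ is of order $\varepsilon^{-3/2}$, the theorem follows. ∎

## 5. Modifications

The term $n\varepsilon^{-2}$ in Corollary 3.2 can be removed by fast matrix multiplication with an exponent $\omega<5/2$ [8]. A column basis $C$ of $H\Omega$ can be selected in $O(ns^{\omega-1})$ operations [13]. The same bound covers the use of the factored projector $\Pi=C(C^TC)^{-1}C^T$ in $\operatorname{Est}(H,s)$. Over all estimates this sums to $\tilde O(nT^{\omega-1})$. The whole algorithm then takes $\tilde O(Z\varepsilon^{-3/2})$ operations.

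The improvement from $5/2$ to $3/2$ depends on the feasible set. Suppose that (1) is replaced by

$$\min_{|x|\le1}\lambda_{\max}\Big(A'_0+\sum_kx_kA'_k\Big),\tag{22}$$

where $\|A'_0\|\le1$ and $\|\sum_kx_kA'_k\|\le|x|$ for all $x$. A query now also returns $A'_0v$. The projected $\varepsilon$-subgradient method with Lanczos evaluations solves (22) with $O(\varepsilon^{-5/2}\ln(3n/\varepsilon))$ queries. Here no management of errors can save more than the logarithm.

**PROPOSITION 5.1.** *Theorem 4.1 holds for problem (22) with $m=O(\varepsilon^{-4})$, $n=O(\varepsilon^{-5/2})$, and the conclusion $N\ge c\varepsilon^{-5/2}$.*

*Proof.* In the preceding proof let $r$ be the largest power of $16$ with $\varepsilon\le\alpha/(130\sqrt r)$. Put $d=r^{5/4}$, so that $\gamma=\rho^2=r^{-1/2}$. Use the affine family $\mathcal A(X(x))$ with $X(x)=\sum_{P\in\mathcal P}x_PP$. Since $\|\gamma X(x)\|_F=|x|$, under (20) the data satisfy the assumptions of (22), and $X^*=X(x)$ for some $|x|\le1$. Relation (21) and the rest of the argument are unchanged. Now $d$ is of order $\varepsilon^{-5/2}$. ∎

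## 6. Conclusions

Up to logarithmic factors, and in the worst case over the dimensions, minimizing the largest eigenvalue of normalized data takes $\varepsilon^{-3/2}$ queries over the simplex and $\varepsilon^{-5/2}$ over the Euclidean ball. For the ball, the scheme considered in [15], in which an outer method calls an approximate inner maximization, is therefore sufficient for nearly optimal work. For the simplex, controlling the relative errors of differences saves a factor of $1/\varepsilon$ over the earlier bounds.

We have not optimized the constants or the powers of the logarithm, and the parameters (7) are too conservative for computation. The practical choice of parameters and the effect of rounding errors remain to be studied.

## References

1. A. Alacaoglu & Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *Proc. COLT*, 2022.
2. Z. Allen-Zhu & Y. Li, "Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU," *Proc. ICML*, 2017.
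3. S. Arora & S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *Proc. STOC*, 2007.
4. M. Baes, M. Bürgisser & A. Nemirovski, "A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems," *SIAM J. Optim.*, v. 23, 2013.
5. M. Braverman, E. Hazan, M. Simchowitz & B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.
6. Y. Carmon, J. C. Duchi, A. Sidford & K. Tian, "A rank-1 sketch for matrix multiplicative weights," *Proc. COLT*, 2019.
7. Y. Carmon, Y. Jin, A. Sidford & K. Tian, "Variance reduction for matrix games," *Proc. NeurIPS*, 2019.
8. D. Coppersmith & S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, v. 9, 1990.
9. K. R. Davidson & S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.
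10. P. Dharangutte & C. Musco, "Dynamic trace estimation," *Proc. NeurIPS*, 2021.
11. N. Halko, P. G. Martinsson & J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, v. 53, 2011.
12. C. Helmberg & F. Rendl, "A spectral bundle method for semidefinite programming," *SIAM J. Optim.*, v. 10, 2000.
13. O. H. Ibarra, S. Moran & R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *J. Algorithms*, v. 3, 1982.
14. S. Janson, *Gaussian Hilbert Spaces*, Cambridge Univ. Press, 1997.
15. K. C. Kiwiel, "An algorithm for nonsmooth convex minimization with errors," *Math. Comp.*, v. 45, 1985, pp. 173–180.
16. J. Kuczyński & H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, v. 13, 1992.
17. R. A. Meyer, C. Musco, C. Musco & D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *Proc. SOSA*, 2021.
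18. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
19. A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, v. 15, 2004.
20. Yu. Nesterov, "Smoothing technique and its applications in semidefinite optimization," *Math. Programming*, v. 110, 2007.
21. D. von Rosen, "Moments for the inverted Wishart distribution," *Scand. J. Statist.*, v. 15, 1988.
22. S. Sachdeva & N. K. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theoret. Comput. Sci.*, v. 9, 2014.
23. M. Simchowitz, A. El Alaoui & B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *Proc. STOC*, 2018.
24. D. P. Woodruff, F. Zhang & Q. Zhang, "Optimal query complexities for dynamic trace estimation," *Proc. NeurIPS*, 2022.
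25. D. Zhou, P. Xu & Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *Proc. NeurIPS*, 2018.
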